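\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{Most co-radiant mappings with convex input and output sets are irreducible}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the increasing co-radiant set-valued mappings from $\R_+^n$ into $\R_+^m$ whose values are normal and convex and whose inverse images are convex. If $n=1$ or $m=1$, each of them is an intersection of elementary members of the class, which depend on $n+m$ parameters. We prove that in all other dimensions no reduction to elementary members is possible. A generic mapping of the class lies in the closure of every subfamily whose intersection it is, so every generating family is dense in the class. The same holds for suprema of biconvex functions.
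\end{abstract}

\section{Introduction}

A production technology with $n$ inputs and $m$ outputs is a set-valued mapping $F$ from $\R_+^n$ into $\R_+^m$. Under free disposal and nonincreasing returns to scale, $F$ is increasing and co-radiant (ICR) and takes normal values. Jord\'an and Mart\'{\i}nez-Legaz \cite{JML} introduced these mappings and represented them as intersections of elementary ones, with no convexity assumption. Production theory usually does assume that the output sets $F(x)$ and the input sets $F^{-1}(y)$ are convex, even when the graph is not \cite{Shephard,Petersen,BTT}. For one output, these technologies are the increasing quasiconcave co-radiant functions, for which Mart\'{\i}nez-Legaz, Rubinov and Schaible \cite{MRS} found a small generator. In this work we ask what the elementary technologies are when there are several outputs and both convexity assumptions are kept.

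The answer is a dichotomy. With one input or one output there is an explicit generator with $n+m$ parameters. With at least two of each, \emph{most technologies, in the sense of Baire category, are themselves elementary}: they can be written as an intersection only by using technologies arbitrarily close to them. The only closed generator is therefore the whole class, and no semialgebraic family generates it, whatever the number of parameters. The reason has an economic meaning. If a single new activity is added to a generic technology, the two convexity assumptions together force the production frontier to advance on a dense open set. Our method also shows that every supremal generator of the biconvex functions is dense, already on $\R\times\R$.

Particular elementary families are known to be insufficient for biconvexity and related notions. This is the case for quadrants in $\R^3$ \cite{MP}, for products of positive parts of affine functions \cite{AFG}, and for biaffine functions \cite{Strekelj}; see \cite{AH} for the general separation theory. The results below exclude all nondense families at once. They resemble the theorems of Johansen \cite{Johansen} and Bronshtein \cite{Bronshtein} on the density of extremal convex functions. Those theorems concern decomposition into sums, whereas under suprema the convex functions are generated by the affine ones.

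Section 2 collects the definitions and one result from the theory of viscosity solutions. In Section 3 we describe our mappings by gauges and approximate them by smooth ones. Section 4 contains the main construction and the two main results, Theorems \ref{main} and \ref{main2}.

\bigskip

\textbf{Notations}

\bigskip

We write $\R_{++}^n$ for the interior of $\R_+^n$ and set $\Omega:=\R_{++}^n\times\R_{++}^m$. Points of $\R^n\times\R^m$ are written $z=(x,y)$. Inequalities between vectors, as well as the minimum $\wedge$ and the maximum $\vee$, are understood componentwise. We denote by $\min x$ the least component of $x$, by $\one$ a vector of ones, by $|\cdot|$ the Euclidean norm and by $t^+$ the number $\max\{t,0\}$. The graph of $F$ is $gr(F)$, and $F^{-1}(y):=\{x:y\in F(x)\}$. The partial gradients of a function $\Phi$ are $\Phi_x,\Phi_y$, and the diagonal blocks of its Hessian are $\Phi_{xx},\Phi_{yy}$. Smooth means $C^\infty$. Increasing and decreasing are meant in the weak sense.

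\section{Preliminaries}

\begin{definition}
\cite{JML} A mapping $F:\R_+^n\rightrightarrows\R_+^m$ with nonempty graph is \textbf{ICR} if $F(x)\subset F(x')$ for $x\le x'$ and $tF(x)\subset F(tx)$ for $t\in(0,1]$. A set $C\subset\R_+^m$ is \textbf{normal} if $0\le y'\le y\in C$ implies $y'\in C$.
\end{definition}

\begin{definition}
(see \cite{AH}). Let $U\subset\R^n$ and $V\subset\R^m$ be open convex sets. A function $\Phi:U\times V\to\R$ is \textbf{biconvex} (\textbf{biaffine}) if it is convex (affine) in $x$ for each $y$ and in $y$ for each $x$. We call it \textbf{strictly biconvex} if it is smooth and $\Phi_{xx}$, $\Phi_{yy}$ are positive definite everywhere.
\end{definition}

Biconvexity is a local property, and it is preserved by sums and by finite-valued suprema. If $\alpha$ and $\beta$ are affine, then $\alpha(x)^+\beta(y)^+$ is biconvex. The use of these products goes back to Tartar \cite{Tartar}.

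We say that $(q,X)$ is an \emph{upper jet} of a function $f$ at $z$ if $q$ and $X$ are the gradient and the Hessian at $z$ of a $C^2$ function $\varphi$ with $\varphi\ge f$ near $z$ and $\varphi(z)=f(z)$. It is a \emph{limiting upper jet} if it is a limit of upper jets at points $z_j\to z$ with $f(z_j)\to f(z)$. Lower jets and limiting lower jets are defined in the same way, with $\varphi\le f$.

\begin{proposition}
\label{sums}\cite[Theorem 3.2]{CIL} Let $f$ be upper semicontinuous and $g$ be lower semicontinuous on an open subset of a Euclidean space, and let $\varepsilon>0$. Assume that $f(z)-g(z')-|z-z'|^2/(2\varepsilon)$ has a local maximum at $(\bar z,\bar z')$. Then there exist a vector $q$ and symmetric matrices $X,Y$, with $Y-X$ positive semidefinite, such that $(q,X)$ is a limiting upper jet of $f$ at $\bar z$ and $(q,Y)$ is a limiting lower jet of $g$ at $\bar z'$.
\end{proposition}

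\section{ICR Mappings with Convex Input and Output Sets}

\begin{definition}
We denote by $\mathcal Q$ the class of ICR mappings $F:\R_+^n\rightrightarrows\R_+^m$ such that $gr(F)$ is closed and meets $\Omega$, every $F(x)$ is normal and convex, and every $F^{-1}(y)$ is convex.
\end{definition}

The condition $gr(F)\cap\Omega\ne\emptyset$ says that every output can be produced. Unbounded values are allowed. The \emph{gauge} of $F\in\mathcal Q$ is its output distance function \cite{Shephard},
\[
w_F(x,y):=\inf\{\lambda>0:y\in\lambda F(x)\},\qquad (x,y)\in\Omega .
\]
Let $\mathcal W$ be the set of functions $w:\Omega\to\R_+$ such that
\begin{itemize}
\item[(W1)] $w(x,\cdot)$ is increasing, convex and positively homogeneous;
\item[(W2)] $w(\cdot,y)$ is decreasing and quasiconvex;
\item[(W3)] $w(tz)\le w(z)$ for $t\in(0,1]$.
\end{itemize}
We give $\mathcal W$ the topology of locally uniform convergence.

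\begin{proposition}
\label{gauges}
\begin{itemize}
\item[(i)] The members of $\mathcal W$ are continuous, $\mathcal W$ is completely metrizable, and every sequence in $\mathcal W$ that is bounded at one point has a convergent subsequence.
\item[(ii)] The map $F\mapsto w_F$ is a bijection from $\mathcal Q$ onto $\mathcal W$, and $gr(F)$ is the closure of $\{w_F\le1\}$. For $F\in\mathcal Q$ and $\emptyset\neq\mathcal F\subset\mathcal Q$, one has $F=\bigcap_{G\in\mathcal F}G$ if, and only if, $w_F=\sup_{G\in\mathcal F}w_G$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Conditions (W1)--(W3) give
\[
w(x,y)\le\max\Big\{1,\max_i\frac{x_i'}{x_i}\Big\}\,\max_j\frac{y_j}{y_j'}\;w(x',y').
\]
This yields continuity and, by the Arzel\`a--Ascoli theorem, convergent subsequences. The three conditions pass to limits, so $\mathcal W$ is closed in $C(\Omega)$.

(ii) Let $F\in\mathcal Q$. Since $F$ is ICR and $gr(F)$ meets $\Omega$, the set $F(x)$ meets $\R_{++}^m$ for every $x\in\R_{++}^n$. Hence $w_F$ is finite and, by convexity of the values, $gr(F)$ is the closure of $gr(F)\cap\Omega=\{w_F\le1\}$. Conditions (W1)--(W3) restate the properties of $F$.

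Conversely, let $w\in\mathcal W$. The closure $T$ of $\{w\le1\}$ is the graph of an ICR mapping with normal values, and $T\cap\Omega=\{w\le1\}$. Suppose that $(x_k,y_k)\to(x,y)$ and $(x_k',y_k')\to(x',y)$, both sequences lying in $\{w\le 1\}$. Replacing $y_k$ and $y_k'$ by $y_k\wedge y_k'$, we see that $[x,x']\times\{y\}\subset T$. The values are convex by the same argument, with $x_k\vee x_k'$. Finally, an intersection of members of $\mathcal Q$ that contains a member of $\mathcal Q$ belongs to $\mathcal Q$, and its gauge is the supremum of their gauges.
\end{proof}

From now on $\mathcal Q$ carries the topology of $\mathcal W$.

\begin{definition}
A function $w\in\mathcal W$ is \textbf{regular} if it is positive and smooth, satisfies
\begin{equation}
\frac{\partial w}{\partial x_i}<0,\qquad\frac{\partial w}{\partial y_j}>0,\qquad z\cdot\nabla w(z)>0\qquad\text{on }\Omega\text{ for all }i,j,\label{strict}
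\end{equation}
and $w^p$ is strictly biconvex for some $p\ge1$.
\end{definition}

For one output, the next proposition is akin to the approximation of convex preferences by concavifiable ones \cite{Kannai}. In general, convexity in $y$ must be kept while quasiconvexity in $x$ is turned into convexity. We achieve this by a comparison argument, treating quasiconvexity as a differential inequality in the manner of \cite{BGJ}.

\begin{proposition}
\label{smoothing}The regular functions are dense in $\mathcal W$.
\end{proposition}

\begin{proof}
\emph{Step 1: biconvex envelopes.} Let $w\in\mathcal W$ and put
\[
v_0(x,y):=\frac{|y|}{R^2\min(x\wedge R\one)}.
\]
The functions $\max\{w(x\wedge R\one,y),v_0(x,y)\}$ belong to $\mathcal W$ and tend to $w$ as $R\to\infty$. So we may assume, for some $R$, that $w(x,y)=w(x\wedge R\one,y)$ and $w\ge v_0$. We extend $w$ to $Z:=\R_{++}^n\times\R^m$, first by continuity to $y\geq 0$ and then by $w(x,y):=w(x,(|y_1|,\dots,|y_m|))$. The extension is continuous, is a norm in $y$, and satisfies (W2) and (W3).

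For $p\ge1$, let $u_p^p$ be the largest biconvex minorant of $w^p$ on $Z$. Since $v_0$ is biconvex, $v_0\le u_p\le u_{p'}\le w$ for $p\le p'$. Consider the maps
\[
(x,y)\mapsto(x+\xi,y),\qquad(x,y)\mapsto(x,Dy),\qquad z\mapsto tz,
\]
where $\xi\ge0$, $D$ is diagonal with entries in $[-1,1]$, and $t\in(0,1]$. Composition with them preserves biconvexity and does not increase $w$. By maximality, it does not increase $u_p$. Maximality also shows that $u_p$ is positively homogeneous in $y$. Hence $u_p$ is a norm in $y$, is continuous, and restricts to a member of $\mathcal W$. As $u_p$ is decreasing in $x$, the function $u_p^p(x\wedge R\one,y)$ is a biconvex minorant of $w^p$, so $u_p(x,y)=u_p(x\wedge R\one,y)$. The limit $u:=\lim_{p\to\infty}u_p$ has the same properties, and the convergence is locally uniform by Dini's theorem.

We claim that $u=w$. Suppose that $u(z_0)<w(z_0)$. We may assume that all the components of $x_0$ are less than $R$.

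\emph{Step 2: a strict minorant of $w^2$.} Let $w_1(x,y):=w(x,y)$ if $\min x\le R$, and $w_1(x,y):=0$ otherwise. This function is upper semicontinuous. It still satisfies (W2), because $w(\cdot,y)$ takes its least value throughout the convex set $\{\min x>R\}$. For $\eta>0$ define
\[
w_2(x,y):=\sup_{\tau\ge0}e^{\eta(\tau-R)}w_1(x+\tau\one,y),\qquad
\kappa(x):=\eta\sum_{i=1}^n(2-e^{-x_i}),
\]
and $v(x,y):=w_2(x+\kappa(x)\one,y)$. Only $\tau\le R$ matters in the supremum. Thus $w_2$ is upper semicontinuous, satisfies (W2), and
\[
e^{-\eta R}w_1\le w_2\le w,\qquad w_2(x+\tau\one,y)\le e^{-\eta\tau}w_2(x,y)\quad(\tau\geq 0).
\]
Therefore $v$ is upper semicontinuous, decreasing in $x$ and convex in $y$, and $v(x,y)\le\min\{w(x,y),w(\eta\one,y)\}$. We fix $\eta$ so small that $v(z_0)>u(z_0)$. The function $\kappa$ is increasing and has negative definite Hessian. Together with the quasiconvexity of $w_2$, this gives
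\begin{equation}
v(x+\tau\one,y)\le e^{-\eta\tau}v(x,y),\qquad
\max_\pm v(x\pm\tau\xi,y)\ge e^{b\tau^2}v(x,y)\label{strong}
\end{equation}
for unit vectors $\xi$ and small $\tau>0$, where $b>0$ is locally uniform in $x$.

Set $f:=(1-\theta)v^2+\theta R^{-6}|y|^2$, with $\theta\in(0,1)$ so small that $f(z_0)>u(z_0)^2$. Since $R^{-3}|y|\le v_0\le u$, we have $f\le w^2$, and $v^2\ge f$ wherever $f>u^2$. Also $f\le C|y|^2$ for some $C$.

\emph{Step 3: comparison.} Rescaling $y_0$, we find $\sup_Z(f-u^4/2)>1/2$. Consider
\[
\Theta(z,z'):=f(z)-\tfrac12u(z')^4-\tfrac1{2\varepsilon}|z-z'|^2
\]
for small $\varepsilon$. Where $\Theta\ge1/2$, the bounds $f\le C|y|^2$ and $u\ge v_0$ show that $y,y'$ are bounded, that $|z-z'|=O(\sqrt\varepsilon)$, and that $|y|,|y'|,\min x,\min x'$ are bounded away from zero. Replacing $x,x'$ by $x\wedge R\one,x'\wedge R\one$ does not decrease $\Theta$. Hence $\Theta$ attains its maximum over $Z\times Z$ at a point $(\bar z,\bar z')$ of a compact set independent of $\varepsilon$. Since $(1+u^4)/2\ge u^2$ and $u,w$ are continuous, we can fix $\varepsilon$ so small that
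\[
f(\bar z)>\max\{\tfrac12,u(\bar z)^2\}\qquad\text{and}\qquad0<u(\bar z')<w(\bar z').
\]

Let $q=(q_x,q_y)$, $X$ and $Y$ be given by Proposition \ref{sums}. At the points that define the limiting jet $(q,X)$ we eventually have $v^2>1/2$. By (\ref{strong}), there is $b'>0$ such that the upper jets $(q',X')$ of $f$ at these points satisfy
\[
q_x'\cdot\one\le-b'\qquad\text{and}\qquad\xi\cdot X_{xx}'\xi\ge b'\quad\text{for unit vectors }\xi\perp q_x'.
\]
So $q_x\ne0$, and $X_{xx}$ is positive definite on $q_x^\perp$. Moreover $X_{yy}$ is positive definite, because $f$ is uniformly convex in $y$. The same is then true of $Y$. Consequently $Y_{yy}$ and $Y_{xx}+\Lambda q_xq_x^T$ are positive definite for some $\Lambda>0$.

These are open conditions. Hence some $C^2$ function $\varphi$ touches $u^4/2$ from below at a point $\hat z$ with $0<u(\hat z)<w(\hat z)$, and has $\varphi_{yy}$ and $\varphi_{xx}+\Lambda\varphi_x\varphi_x^T$ positive definite at $\hat z$. For small $\rho>0$ consider, on the ball $|z-\hat z|\le\rho$, the function
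\[
\psi(z):=\big(2\varphi(z)+\rho(\rho^2/2-|z-\hat z|^2)\big)^{1/4}.
\]
It satisfies $0<\psi<w$ on the ball, $\psi<u$ on its boundary, and $\psi(\hat z)>u(\hat z)$. For large $p$, the function $\psi^p$ is convex in $x$ and in $y$ on the ball, and $\psi<u_p$ on the boundary. Replacing $u_p^p$ by $\max\{u_p^p,\psi^p\}$ in the ball gives a larger biconvex minorant of $w^p$. This contradiction proves that $u=w$.

\emph{Step 4: smoothing.} It remains to approximate $u_p$ for $p\ge2$. Mollify $u_p^p$ on $\Omega$ in the variables $\log x_i,\log y_j$, add a small positive multiple of $|y|^p\sum_i1/x_i$, and take the $p$-th root. The mollification is an average over positive diagonal changes of variables, so it preserves biconvexity, monotonicity, homogeneity in $y$ and (W3). The added term makes the result regular.
\end{proof}

\section{Representations as Intersections of Elementary Mappings}

\begin{definition}
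A family $\mathcal E\subset\mathcal Q$ is a \textbf{generator} if every $F\in\mathcal Q$ is the intersection of a nonempty subfamily of $\mathcal E$. A mapping $F\in\mathcal Q$ is \textbf{irreducible} if it belongs to the closure of every nonempty family $\mathcal F\subset\mathcal Q$ whose intersection is $F$.
\end{definition}

A characterization of $\mathcal Q$ in the sense of abstract convexity \cite{Rubinov,JML} requires a generator. We begin with the positive side: each convexity assumption, taken alone, allows separation by simple mappings that satisfy it. The case $m=1$ goes back to \cite{MRS}.

\begin{proposition}
\label{easy}For $l\in\R_+^m$ and $k\in\R_+^n$, define
\begin{align*}
E_{l,k}(x)&:=\{y\in\R_+^m:l\cdot y\le\max\{1,\max_ik_ix_i\}\},\\
E'_{l,k}(x)&:=\{y\in\R_+^m:\min_jl_jy_j\le\max\{1,k\cdot x\}\}.
\end{align*}
Let $F$ be ICR, with closed graph and normal values, and let $(\bar x,\bar y)\in\Omega\setminus gr(F)$.
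\begin{itemize}
\item[(i)] If $F$ has convex values, then $\bar y\notin E_{l,k}(\bar x)$ for some $E_{l,k}\supset F$.
\item[(ii)] If $F$ has convex inverse images, then $\bar y\notin E'_{l,k}(\bar x)$ for some $E'_{l,k}\supset F$.
\end{itemize}
The mappings $E_{l,k}$ form a generator if $n=1$, and the mappings $E'_{l,k}$ form one if $m=1$.
\end{proposition}

\begin{proof}
(i) The set $F(\bar x)$ is closed, convex and normal, so there is $l\ge0$ with $l\cdot y\le1<l\cdot\bar y$ for all $y\in F(\bar x)$. Put $k_i:=1/\bar x_i$. Since $F$ is ICR, $F(x)\subset\max\{1,\max_ik_ix_i\}F(\bar x)\subset E_{l,k}(x)$.

(ii) Choose $t\in(0,1)$ with $t\bar y\notin F(\bar x)$, and put $l_j:=1/(t\bar y_j)$. By separation, there is $k\ge0$ with $k\cdot\bar x\le1\le k\cdot x$ for all $x\in F^{-1}(t\bar y)$. If $y\in F(x)$ and $\mu:=\min_jl_jy_j>1$, then $t\bar y\le y/\mu\in F(x/\mu)$, so $k\cdot x\ge\mu$. Thus $F\subset E'_{l,k}$, and $\bar y\notin E'_{l,k}(\bar x)$ because $1/t>1$.

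Finally, $E_{l,k}\in\mathcal Q$ if $n=1$, and $E'_{l,k}\in\mathcal Q$ if $m=1$. So Proposition \ref{gauges}(ii) gives the last statement.
\end{proof}

The obstruction in the remaining dimensions comes from the following configurations. They are relatives of the staircase constructions used in directional convexity \cite{Matousek,CFM}.

\begin{definition}
A sequence $c_0,\dots,c_M$ is a \textbf{chain} for a function $\Psi$ if, for every $j<M$, the points $c_j$ and $c_{j+1}$ have the same $x$ or the same $y$, and $\Psi$ is affine on a nondegenerate segment $[c_j^-,c_{j+1}]$ that contains $c_j$ in its relative interior.
\end{definition}

A biconvex minorant of $\Psi$ that touches it at $c_0$ must touch it along the whole chain. A strictly biconvex function has no chains of positive length. The next lemma, which is the core of the paper, creates long chains by arbitrarily small perturbations. By symmetry, it also holds with the roles of $x$ and $y$ exchanged.

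\begin{lemma}
\label{chains}Let $U\subset\R^n$ and $V\subset\R^m$ be open convex sets, with $n,m\ge1$, and let $\Phi$ be strictly biconvex on $U\times V$. Let $e:U\times V\to\R^n$ and $e':U\times V\to\R^m$ be smooth and nowhere zero, and let $\gamma:[0,L]\to U\times V$ be an injective integral curve of $(e,0)$. Then there is a compact set $K\subset U\times V$ with the following property. For every $\varepsilon>0$ there exist a biconvex function $\widetilde\Phi$ on $U\times V$ and a chain $c_0,\dots,c_M$ for $\widetilde\Phi$ such that:
\begin{itemize}
\item[(i)] $|\widetilde\Phi-\Phi|\le\varepsilon$, and $\widetilde\Phi-\Phi$ is $\varepsilon$-Lipschitz and constant outside $K$;
\item[(ii)] $c_0=\gamma(0)$ and $|c_M-\gamma(L)|\le\varepsilon$;
\item[(iii)] $\widetilde\Phi(c_j)=\Phi(c_j)$ for all $j$, and consecutive points of the chain lie on a common integral curve of $(e,0)$ or of $(0,e')$.
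\end{itemize}
\end{lemma}

\begin{proof}
Let $K$ be a compact neighborhood of the curve. After rescaling the fields and reparametrizing $\gamma$, we may assume that $e\cdot\Phi_{xx}e=2$ and $e'\cdot\Phi_{yy}e'=4$. Let $\delta>0$ be small and $N:=\lfloor L/(2\delta)\rfloor$.

\emph{Step 1: a square wave.} Put $z_0:=\gamma(0)$. Obtain $z_k'$ from $z_k$ by following the field $(e,0)$ for time $2\delta$. Obtain $z_{k+1}$ from $z_k'$ by following $(0,(-1)^{k+1}e')$ for time $2\delta$. We write
\[
z_k=(x_k,y_k),\qquad z_k'=(x_{k+1},y_k)\qquad(0\le k\le N+1).
\]
Since $z_{k+2}=z_k+4\delta(e(z_k),0)+O(\delta^2)$, the error estimate for Euler's method gives $z_k=\gamma(2k\delta)+O(\delta)$ for $k\le N$. The chain will be $z_0,z_0',z_1,z_1',\dots,z_N$, so (ii) holds for small $\delta$. We call the segments between its consecutive points the \emph{sides}.

For each $k$, define affine functions $s_k(x)$, $t_k(y)$ and a function $r_k(z)\ge0$ by
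\begin{gather*}
x-x_k=\delta\big((s_k+1)e(z_k)+\xi\big),\qquad
y-y_k=\delta\big((t_k-1)(-1)^ke'(z_k)+\eta\big),\\
r_k^2=\tfrac12\xi\cdot\Phi_{xx}(z_k)\xi+\tfrac12\eta\cdot\Phi_{yy}(z_k)\eta .
\end{gather*}
Here $\xi$ is orthogonal to $e(z_k)$ with respect to $\Phi_{xx}(z_k)$, and $\eta$ is orthogonal to $e'(z_k)$ with respect to $\Phi_{yy}(z_k)$. All the estimates below are uniform in $k$ and hold on the balls $|z-z_k|\le C\delta$, for any fixed $C$. For a biaffine function, such an estimate amounts to the same estimate for its coefficients in the variable $(z-z_k)/\delta$.

By smoothness,
\begin{equation}
(s_{k+1},t_{k+1},r_{k+1}^2)=(s_k-2,-t_k,r_k^2)+O(\delta).\label{transition}
\end{equation}
For bounded $j$, the values of $(s_k,t_k,r_k)$ at $z_{k+j}$ and at $z'_{k+j}$ are, up to $O(\delta)$,
\begin{equation}
(2j-1,(-1)^j,0)\qquad\text{and}\qquad(2j+1,(-1)^j,0).\label{corners}
\end{equation}

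\emph{Step 2: biaffine pieces.} Set
\[
q_k:=t_k^2+(s_k+t_k-1)^2+r_k^2-2 .
\]
The part of $q_k$ that is not biaffine is $s_k^2+2t_k^2+r_k^2$. So the diagonal Hessian blocks of $\delta^2q_k$ are $\Phi_{xx}(z_k)$ and $\Phi_{yy}(z_k)$. By Taylor's formula, there is a biaffine function $\widehat B_k$ with $\Phi-\widehat B_k=\delta^2q_k+O(\delta^3)$ and $\nabla(\Phi-\widehat B_k)=O(\delta)$. By (\ref{transition}),
\begin{equation}
q_{k-1}=t_k^2+(s_k-t_k+1)^2+r_k^2-2+O(\delta),\label{previous}
\end{equation}
and hence
\begin{equation}
\widehat B_{k-1}-\widehat B_k=\delta^2(-4s_k)(1-t_k)+O(\delta^3).\label{difference}
\end{equation}

We now correct these functions so that they match exactly. By (\ref{corners}), $q_k=O(\delta)$ at $z_k$ and at $z_k'$. As $|x_{k+1}-x_k|$ is of order $\delta$, there is an affine function $A_k=\widehat B_k(\cdot,y_k)+O(\delta^3)$ with
\[
A_k(x_k)=\Phi(z_k),\qquad A_k(x_{k+1})=\Phi(z_k').
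\]
Since $t_{k+1}(y_{k+1})=1$, (\ref{difference}) gives $A_{k+1}=\widehat B_k(\cdot,y_{k+1})+O(\delta^3)$. Choose an affine function $\lambda(y)$ with $\lambda(y_k)=1$, $\lambda(y_{k+1})=0$ and gradient $O(1/\delta)$. For $0\le k\le N$, put
\[
B_k:=\widehat B_k+\lambda\,\big(A_k-\widehat B_k(\cdot,y_k)\big)+(1-\lambda)\big(A_{k+1}-\widehat B_k(\cdot,y_{k+1})\big).
\]
Then $B_k=\widehat B_k+O(\delta^3)$ is biaffine, $B_k(\cdot,y_k)=A_k$ and $B_k(\cdot,y_{k+1})=A_{k+1}$. In particular,
\begin{equation}
B_k=\Phi\quad\text{at }z_k,\ z_k',\ z_{k+1},\ z_{k+1}'.\label{interpolation}
\end{equation}

\emph{Step 3: passing from $B_{k-1}$ to $B_k$.} Let $1\le k\le N$, $\alpha:=-4s_k$, $\beta:=1-t_k$, and let $\nu_1,\dots,\nu_m$ be the components of $(y-y_k)/\delta$. The function $B_{k-1}-B_k$ vanishes for $y=y_k$. So, by (\ref{difference}), there are affine functions $\mu_j(x)=O(\delta)$ with
\[
B_{k-1}-B_k=\delta^2\Big(\alpha\beta+\sum_{j=1}^m\mu_j\nu_j\Big)=\frac{\delta^2}{2m}\sum_{j=1}^m\sum_{\sigma=\pm1}\alpha_{j\sigma}\beta_{j\sigma},
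\]
where
\[
\alpha_{j\sigma}:=\alpha+\sigma m\delta^{-1/2}\mu_j=\alpha+O(\sqrt\delta),\qquad
\beta_{j\sigma}:=\beta+\sigma\delta^{1/2}\nu_j=\beta+O(\sqrt\delta).
\]
Define the biconvex functions
\[
\Psi_0:=B_0,\qquad\Psi_k:=B_k+\frac{\delta^2}{2m}\sum_{j,\sigma}\alpha_{j\sigma}^+\beta_{j\sigma}^+\quad(1\le k\le N).
\]
Note that $\beta_{j\sigma}(y_k)=0$ and $\beta_{j\sigma}(y_{k-1})>0$. Let $W_k:=\{|s_k|<5,\ |t_k|<5,\ r_k<5\}$. For small $\delta$, the following statements hold on $\overline{W_k}$.
\begin{itemize}
\item[(a)] $\Psi_k\ge B_k$, with equality if $s_k\ge1/4$ or $y=y_k$.
\item[(b)] If $k\ge1$ and $s_k\le-1/4$, then $\Psi_k\ge B_{k-1}$. Equality holds if, in addition, $t_k\le4/5$ or $y$ lies on the ray from $y_k$ through $y_{k-1}$.
\item[(c)] If $\Psi_k\ge\Phi-\delta^2$ at a point, then $|s_k|\le4$, $|t_k|\le2$ and $r_k\le2$ there. If, in addition, $k\ge1$ and $s_k=-2$, then $t_k<3/4$.
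\end{itemize}
Statements (a) and (b) follow from the signs of $\alpha_{j\sigma}$ and $\beta_{j\sigma}$. To prove (c), note that, up to $O(\sqrt\delta)$, the function $(\Phi-\Psi_k)/\delta^2$ equals $q_{k-1}$ when $k\geq 1$, $s_k<0$ and $t_k<1$, and equals $q_k$ otherwise. By (\ref{previous}), the hypothesis of (c) thus gives
\[
t_k^2+\big(s_k\pm(t_k-1)\big)^2+r_k^2\le3+O(\sqrt\delta),
\]
with the minus sign in the first case and the plus sign in the second. This implies the three bounds. If $k\geq 1$ and $s_k=-2$, the left-hand side is at least $t_k^2+(t_k+1)^2\ge29/8$ for $3/4\le t_k<1$, and at least $t_k^2+(t_k-3)^2\ge9/2$ for $t_k\ge1$. Hence $t_k<3/4$.

\emph{Step 4: gluing.} Let $D_k$ be the open set obtained from $W_k$ by imposing $s_k>-2$ if $k>0$, and $s_k<3/2$ if $k<N$. Define
\[
\widetilde\Phi(z):=\max\Big(\{\Phi(z)-\delta^2\}\cup\{\Psi_k(z):0\le k\le N,\ z\in D_k\}\Big).
\]
Let $z\in\partial D_k$. By (a)--(c) and (\ref{transition}), one of three cases occurs:
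\begin{itemize}
\item $\Psi_k<\Phi-\delta^2$ near $z$;
\item $k>0$, $s_k=-2$ and $t_k<3/4$ at $z$; then $z\in D_{k-1}$, and $\Psi_k=B_{k-1}\le\Psi_{k-1}$ near $z$;
\item $k<N$ and $s_k=3/2$ at $z$; then $z\in D_{k+1}$, and $\Psi_k=B_k\le\Psi_{k+1}$ near $z$.
\end{itemize}
So, in a neighborhood of any point $z$, the function $\widetilde\Phi$ is the maximum of $\Phi-\delta^2$ and of those $\Psi_k$ for which $z\in D_k$. It is therefore biconvex. On $W_k$, the function $\Psi_k-\Phi$ is $O(\delta^2)$ and has Lipschitz constant $O(\delta)$. Also $W_k\subset K$ for small $\delta$. This proves (i).

\emph{Step 5: the chain.} Since $\gamma$ is an embedded arc and $z_j=\gamma(2j\delta)+O(\delta)$, only sides whose index differs from $k$ by a bounded amount can meet $\overline{D_k}$. By (\ref{corners}), they are among
\[
[z_{k-1},z_{k-1}'],\quad[z_{k-1}',z_k],\quad[z_k,z_k'],\quad[z_k',z_{k+1}],\quad[z_{k+1},z_{k+1}'].
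\]
Prolong every side slightly beyond its initial point. On each prolonged side, let $\ell$ be the affine function that agrees with $\Phi$ at the two original endpoints. Within $D_k$, we have $\Psi_k=B_{k-1}$ on the first two prolonged sides, by (b), and $\Psi_k=B_k$ on the last three, by (a). In all cases $\Psi_k=\ell$, by (\ref{interpolation}). By convexity $\Phi\le\ell$ on each side, so $\Phi-\delta^2<\ell$ on a sufficiently short prolongation. Finally, $D_k$ contains the sides $[z_{k-1}',z_k]$ and $[z_k,z_k']$. Hence $\widetilde\Phi=\ell$ on every prolonged side. Thus we have a chain, and (iii) holds.
\end{proof}

For $a\in\Omega$, we set
\[
\mathcal O_a:=\{(w,z)\in\mathcal W\times\Omega:\ h(z)<w(z)\text{ whenever }h\in\mathcal W,\ h\le w,\ h(a)\le1\}.
\]
Thus $(w,z)\in\mathcal O_a$ means that adding the activity $a$ to the technology forces its frontier to advance at the input and output mix given by $z$. This set is invariant under multiplication of $y$ by positive numbers. It is also open. Indeed, suppose that $(w_k,z_k)\to(w,z)$ and that $h_k\le w_k$ satisfy $h_k(a)\le1$ and $h_k(z_k)=w_k(z_k)$. By Proposition \ref{gauges}(i), a subsequence of $(h_k)$ converges, and its limit shows that $(w,z)\notin\mathcal O_a$.

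\begin{lemma}
\label{transport}Let $n,m\ge2$, and let $w$ be regular. Let $z,z'\in\Omega$ have the same $x$ or the same $y$, with $w(z)=w(z')$. If $(w,z)\in\overline{\mathcal O_a}$, then $(w,z')\in\overline{\mathcal O_a}$.
\end{lemma}

\begin{proof}
Write $z=(x,y)$ and $z'=(x',y')$. By homogeneity we may assume that $w(z)=w(z')=1$. Since $\mathcal O_a$ is open, Proposition \ref{smoothing} gives pairs $(w_k,z_k)\in\mathcal O_a$ tending to $(w,z)$, with $w_k$ regular. We may rescale so that $w_k(z_k)=1$. If $x=x'$, take $z_k':=(x_k,y'/w_k(x_k,y'))$. If $y=y'$, take $z_k':=(\lambda_kx',y_k)$, where $\lambda_k\to1$ and $w_k(z_k')=1$; this is possible by (\ref{strict}) and the intermediate value theorem. In both cases $z_k'\to z'$. It therefore suffices to treat the case $(w,z)\in\mathcal O_a$, $z\ne z'$.

Let $\Phi:=w^p-1$ be strictly biconvex. Suppose that $y=y'$. By (\ref{strict}), the vectors $x,x'$ are linearly independent. Keeping them fixed, define the fields
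\[
e:=(\Phi_x\cdot x)\,x'-(\Phi_x\cdot x')\,x,\qquad
e':=\Big(\frac{\partial\Phi}{\partial y_2},-\frac{\partial\Phi}{\partial y_1},0,\dots,0\Big).
\]
They vanish nowhere, and $\Phi$ is constant along the flows of $(e,0)$ and $(0,e')$. By monotonicity, $w(\cdot,y)$ has the same range on all rays in $\R_{++}^n$. So the zero set of $\Phi(\cdot,y)$ meets each ray of the planar cone spanned by $x$ and $x'$ exactly once. The resulting arc gives an injective integral curve of $(e,0)$ from $z'$ to $z$. If $x=x'$, we make the same construction with the two groups of variables exchanged.

Lemma \ref{chains} provides a function $\widetilde\Phi$ on $\Omega$ and a chain with $c_0=z'$ and $|c_M-z|\le\varepsilon$. By (iii), $\widetilde\Phi=0$ on all the segments $[c_j^-,c_{j+1}]$. By (i) and (\ref{strict}), for small $\varepsilon$ the function $\widetilde\Phi$ is strictly decreasing in each input, strictly increasing in each output, and increasing along rays. Hence the equation
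\[
\widetilde\Phi\big(\xi,\eta/g(\xi,\eta)\big)=0,\qquad(\xi,\eta)\in\Omega,
\]
defines a function $g\in\mathcal W$, and $(1+\varepsilon)^{-1/p}w\le g\le(1-\varepsilon)^{-1/p}w$. Since $\mathcal O_a$ is open, $(g,c_M)\in\mathcal O_a$ for small $\varepsilon$.

Let $h\in\mathcal W$ satisfy $h\le g$ and $h(a)\le1$. Then $h(c_M)<1$. We show that $h(c_{j+1})<1$ implies $h(c_j)<1$. Write $c_j=\lambda c_{j+1}+(1-\lambda)c_j^-$, with $0<\lambda<1$. If these points have the same input vector, the implication follows from (W1) and $h(c_j^-)\le1$. If they have the same output vector, then $c_j$ is also a convex combination of
\[
c_{j+1}-(1-\lambda)\tau(\one,0)\qquad\text{and}\qquad c_j^-+\lambda\tau(\one,0).
\]
For small $\tau>0$, we have $h<1$ at the first point by continuity, and $h\le g<1$ at the second by the strict monotonicity of $\widetilde\Phi$. So $h(c_j)<1$ by (W2).

It follows that $h(z')<1=g(z')$. Thus $(g,z')\in\mathcal O_a$, and we let $\varepsilon\to0$.
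\end{proof}

\begin{proposition}
\label{everywhere}Let $n,m\ge2$. If $w\in\mathcal W$ and $w(a)>1$, then $(w,z)\in\overline{\mathcal O_a}$ for every $z\in\Omega$.
\end{proposition}

\begin{proof}
Fix $z$, and let $x^a,x^z$ be the input vectors of $a,z$. We may replace $w$ by arbitrarily close functions, so we assume that $w$ is regular. Fix nonproportional vectors $y^0,y^1\in\R_{++}^m$, and let $I$ be the compact interval with endpoints $w(x^a,y^0)$ and $w(x^z,y^0)$. For $r\in I$, the level set $S_r:=\{x:w(x,y^0)=r\}$ meets every ray in $\R_{++}^n$ exactly once and transversally. In particular, it is connected. Let $\gamma_0(r),\gamma_1(r),\gamma_2(r)$ be its points on three fixed distinct rays. They depend smoothly on $r$.

We may further assume that for no $r\in I$ are the three numbers $w(\gamma_i(r),y^1)$ all equal. To see this, take smooth functions $\chi_1,\chi_2$ of $(x,y/|y|)$, compactly supported in $\Omega\cap\{|y|=1\}$, which vanish for $y=y^0$. Choose them so that $\chi_i=1$ on $\gamma_i(I)\times\{y^1\}$ and $\chi_i=0$ on $\gamma_j(I)\times\{y^1\}$ for $j\ne i$. For small $\varepsilon_1,\varepsilon_2$, the function $(1+\varepsilon_1\chi_1+\varepsilon_2\chi_2)w$ is regular and has the same sets $S_r$. It fails our requirement only if, for some $r\in I$,
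\[
1+\varepsilon_i=\frac{w(\gamma_0(r),y^1)}{w(\gamma_i(r),y^1)}\qquad(i=1,2).
\]
These pairs $(\varepsilon_1,\varepsilon_2)$ form a smooth image of an interval, which is a null set in the plane.

By Lemma \ref{transport} and homogeneity, the set of points $z'$ with $(w,z')\in\overline{\mathcal O_a}$ has the form $P\times\R_{++}^m$, and $P$ contains every level set of any $w(\cdot,y)$ that it meets. Since $(w,a)\in\mathcal O_a$, we have $x^a\in P$.

For $r\in I$, the set $w(S_r,y^1)$ contains the nondegenerate interval spanned by the three numbers $w(\gamma_i(r),y^1)$. For $r'\in I$ close to $r$, the corresponding intervals intersect. So $S_r$ and $S_{r'}$ meet a common level set of $w(\cdot,y^1)$, and $S_r\subset P$ if, and only if, $S_{r'}\subset P$. As $I$ is connected, all these sets lie in $P$. Hence $x^z\in P$.
\end{proof}

We can now prove our first main result.

\begin{theorem}
\label{main}Let $n,m\ge2$. There is a dense $G_\delta$ subset of $\mathcal Q$ whose members $F$ have the following properties.
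\begin{itemize}
\item[(i)] If $G\in\mathcal Q$, $G\supset F$ and $G\ne F$, then $w_G<w_F$ on a dense open subset of $\Omega$.
\item[(ii)] $F$ is irreducible.
\end{itemize}
Consequently, every generator is dense in $\mathcal Q$, and the only closed generator is $\mathcal Q$ itself.
\end{theorem}

\begin{proof}
For a rational point $a\in\Omega$ and an open ball $B\subset\Omega$ with rational center and radius, consider the set of $w\in\mathcal W$ such that either $w(a)<1$, or $(w,z)\in\mathcal O_a$ for some $z\in B$. This set is open. It is dense by Proposition \ref{everywhere}, since the functions with $w(a)\ne1$ are dense. By Baire's theorem, the intersection of these countably many sets is a dense $G_\delta$. Let $w=w_F$ belong to it. Then, for each rational $a$ with $w(a)>1$, the set
\[
\Omega_a:=\{z:(w,z)\in\mathcal O_a\}
\]
is open and dense in $\Omega$.

Let $h\in\mathcal W$, $h\le w$ and $h\ne w$. By homogeneity and continuity, there is a rational $a$ with $h(a)<1<w(a)$. Then $h<w$ on $\Omega_a$, which proves (i).

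By Baire's theorem again, some $z^*\in\Omega$ belongs to all the sets $\Omega_a$. By the preceding paragraph, the only $h\in\mathcal W$ with $h\le w$ and $h(z^*)=w(z^*)$ is $w$. Now let $F$ be the intersection of a nonempty family $\mathcal F\subset\mathcal Q$. By Proposition \ref{gauges}, there are $G_k\in\mathcal F$ such that $w_{G_k}(z^*)\to w(z^*)$ and $w_{G_k}$ converges to some $h\in\mathcal W$. Then $h\le w$ and $h(z^*)=w(z^*)$, so $h=w$. Thus $G_k\to F$, which proves (ii).

Finally, the closure of a generator contains every irreducible mapping.
\end{proof}

Call a family of mappings \emph{semialgebraic} if, for some $d$, their graphs are fibers over points of $\R^d$ of a single semialgebraic subset of $\R^d\times\R^{n+m}$.

\begin{corollary}
The class $\mathcal Q$ has a semialgebraic generator if, and only if, $n=1$ or $m=1$.
\end{corollary}

\begin{proof}
The generators in Proposition \ref{easy} are semialgebraic. Let $n,m\ge2$, and let $\mathcal E$ be a generator. Take distinct unit vectors $y^1,\dots,y^N\in\R_{++}^m$, and $\lambda>1$ with $\lambda\,y^i\cdot y^j<1$ for $i\ne j$. For $J\subset\{1,\dots,N\}$, put $w_J(x,y):=\lambda\max_{i\in J}y^i\cdot y$, with $w_\emptyset:=0$. Then $w_J\in\mathcal W$, and $w_J(\one,y^j)$ is greater than $1$ for $j\in J$ and less than $1$ otherwise. Since $\mathcal E$ is dense, the graphs of its members cut out all the subsets of $\{(\one,y^1),\dots,(\one,y^N)\}$. For a semialgebraic family this is impossible when $N$ is large, because such a family has finite Vapnik--Chervonenkis dimension \cite[Chapter 5]{Dries}.
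\end{proof}

The same proof excludes families definable in any o-minimal structure on the real field, for example those given by a fixed formula with real powers, exponentials, logarithms, maxima and minima.

Our second main result concerns the space $\mathcal B$ of all biconvex functions on $\R^n\times\R^m$, with the topology of locally uniform convergence. A family $\mathcal E\subset\mathcal B$ is a \emph{supremal generator} \cite{Rubinov} if every member of $\mathcal B$ is the pointwise supremum of a subfamily of $\mathcal E$.

\begin{theorem}
\label{main2}Let $n,m\ge1$. There is a dense $G_\delta$ set of functions $f\in\mathcal B$ such that $f$ belongs to the closure of every family $\mathcal F\subset\mathcal B$ with $f=\sup\mathcal F$. In particular, every supremal generator of $\mathcal B$ is dense in $\mathcal B$.
\end{theorem}

\begin{proof}
Biconvex functions are locally bounded above, by their values at the vertices of a box. They satisfy
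\begin{align*}
h(x,y_0)&\ge2h(x_0,y_0)-h(2x_0-x,y_0),\\
h(x,y)&\ge2h(x,y_0)-h(x,2y_0-y).
\end{align*}
Suppose that $h_k\in\mathcal B$ are locally uniformly bounded above, and that $h_k(z_k)$ is bounded below for a bounded sequence $(z_k)$. By these inequalities the $h_k$ are locally uniformly bounded. Hence they are locally equi-Lipschitz and have a convergent subsequence. In particular, $\mathcal B$ is a closed subset of $C(\R^{n+m})$. As before, it follows that for $a\in\R^{n+m}$ and $\rho\in\R$ the set
\[
\mathcal O_{a,\rho}:=\{(f,z):h(z)<f(z)\text{ whenever }h\in\mathcal B,\ h\le f,\ h(a)\le\rho\}
\]
is open. The strictly biconvex functions are dense in $\mathcal B$, as one sees by mollifying and adding a small multiple of $|z|^2$.

Let $f$ be strictly biconvex, let $(f,z)\in\mathcal O_{a,\rho}$, and let $z'\ne z$ have the same $x$ or the same $y$ as $z$. Apply Lemma \ref{chains}, with constant fields, to the segment from $z'$ to $z$. For small $\varepsilon$, the resulting function $\widetilde f$ satisfies $(\widetilde f,c_M)\in\mathcal O_{a,\rho}$. A biconvex minorant of $\widetilde f$ that touches it at $c_0=z'$ also touches it at $c_M$. Hence $(\widetilde f,z')\in\mathcal O_{a,\rho}$.

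By approximation, $\overline{\mathcal O_{a,\rho}}$ is invariant under arbitrary changes of $x$ alone or of $y$ alone. If $f(a)>\rho$, it contains $(f,a)$, and therefore it contains $(f,z)$ for every $z$. The two applications of Baire's theorem in the proof of Theorem \ref{main}, now with rational pairs $(a,\rho)$, give a dense $G_\delta$ set of functions $f$ with the following property: for some $z^*$, the only biconvex minorant of $f$ that touches it at $z^*$ is $f$. If $f=\sup\mathcal F$, choose $h_k\in\mathcal F$ with $h_k(z^*)\to f(z^*)$. A subsequence converges to such a minorant, that is, to $f$.
\end{proof}

\end{document}
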